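# A fourth-power law for untuned multistage alternative regularization methods in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be a nonexpansive mapping with a fixed point on a real Hilbert space, and let $h$ be an $L$-Lipschitzian $\alpha$-strong pseudo-contraction. Yang and He proved that $x_{n+1}=T(\lambda_nh(x_n)+(1-\lambda_n)x_n)$ converges strongly for step sizes chosen without knowledge of $L$. We determine the cost of not knowing $L$ for the methods $x_{n+1}=T\Phi_n(x_n)$, where $\Phi_n$ is any explicit multistage procedure with coefficients fixed in advance. Fix $\alpha$ and a small accuracy, measured by the fixed point residual and a variational inequality gap. If the coefficients may depend on $L$, the optimal number of evaluations of $h$ is $X^{1+o(1)}$. Here $X=L$ in general, $X=\sqrt L$ if $I-h$ is a gradient, and $X=L^{\pi/(2\pi-2\theta)}$ if $I-h$ is affine and sectorial with half-angle $\theta\le\pi/2$. We prove that if the coefficients may not depend on $L$, the optimal number is
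$$X^{4-(1+o(1))/(\log_2\log X)^2}.$$
The lower bound holds for arbitrarily large $L$, and the upper bound for all large $L$. In the general case the optimum is attained by the algorithm of Yang and He with explicit step sizes. If the number of stages is bounded, the exponent of $L$ is $4$ even for quadratic minimization. Adaptive and restarted methods are outside the class considered.

**MSC:** 47H09; 47J25; 65K15; 65Y20

**Keywords:** nonexpansive mapping; strong pseudo-contraction; alternative regularization method; untuned step sizes; lower complexity bound

## 1 Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be closed and convex, and let $T:C\to C$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$. Given $L\ge1$ and $\alpha\in[0,1)$, let $h:C\to C$ be an $L$-Lipschitzian $\alpha$-strong pseudo-contraction, that is,
$$\|h(x)-h(y)\|\le L\|x-y\|,\qquad \langle h(x)-h(y),x-y\rangle\le\alpha\|x-y\|^2,\qquad \forall x,y\in C.$$
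Put $F=I-h$ and $\eta=1-\alpha$. Then $F$ is $(L+1)$-Lipschitzian and $\eta$-strongly monotone, so exactly one point $x^*\in\operatorname{Fix}(T)$ satisfies
$$\langle Fx^*,u-x^*\rangle\ge0,\qquad\forall u\in\operatorname{Fix}(T).\tag{1.1}$$

Halpern's iteration [1] approximates $x^*$ when $h$ is constant, and Moudafi's viscosity method [2] does so when $h$ is a contraction. Xu [3] moved the regularization inside $T$. Yang and He [4] observed that the viscosity method can diverge for a strong pseudo-contraction, whereas Xu's ordering continues to work.

**Theorem 1.1** ([4]) *Suppose that $(\lambda_n)\subset(0,1)$, $\lambda_n\to0$, $\sum\lambda_n=\infty$, and either $\sum|\lambda_{n+1}-\lambda_n|<\infty$ or $\lambda_{n+1}/\lambda_n\to1$. Then, for every $x_0\in C$, the sequence*
$$x_{n+1}=T\bigl(\lambda_nh(x_n)+(1-\lambda_n)x_n\bigr),\qquad n\ge0,\tag{1.2}$$
*converges strongly to $x^*$.*

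Algorithm (1.2) is closely related to Yamada's hybrid steepest descent method [5]. The quantitative results in [6–8] for algorithms of this type start from a contraction, and to obtain one from $h$ one scales $F$ by a factor that depends on $L$. In contrast, the conditions of Theorem 1.1 do not involve $L$.

The mappings in the counterexample of [4] show that this freedom can be expensive. Let $T$ be the rotation of $\mathbb R^2$ through a right angle and let $h=LT$. Then $x^*=0$, and (1.2) gives
$$\|x_{n+1}\|^2=\bigl((1-\lambda_n)^2+L^2\lambda_n^2\bigr)\|x_n\|^2 .$$
For $\lambda_n=1/(n+2)$, every step with $n+2\le L/2$ at least doubles the norm. Hence $\|x_n\|\ge2^{L/2-2}\|x_0\|/(n+1)$ for $n\ge L/2$, and exponentially many steps pass before the initial error is halved.

We ask how far this can be improved, either by other step sizes or by replacing the convex combination in (1.2) with a more elaborate procedure. Take $C=H$. By a *method* we mean an iteration
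$$x_{n+1}=T\Phi_n(x_n),\qquad n\ge0,\tag{1.3}$$
where $\Phi_n(x)=y_{m_n+1}$ is computed in $m_n\ge1$ *stages*:
$$y_1=x,\qquad y_{i+1}=x-\sum_{j=1}^{i}a^n_{ij}Fy_j,\qquad 1\le i\le m_n.\tag{1.4}$$
The integers $m_n$ and the real numbers $a^n_{ij}$ are arbitrary, but fixed in advance. Thus $\Phi_n$ may be an Ishikawa or extragradient step, any explicit Runge–Kutta step, or a whole run of a Chebyshev or momentum iteration. The *cost* of $x_n$ is $W_n=m_0+\dots+m_{n-1}$, the number of evaluations of $h$. It also bounds the number of evaluations of $T$. A method is *tuned* if it is chosen after $L$ is given, and *untuned* if it must serve all $L$.

To measure accuracy, put $R=\max\{\|x_0-x^*\|,\|Fx^*\|/\eta\}$. We assume $R>0$, since otherwise all iterates equal $x^*$. We call $x$ an *$\varepsilon$-solution* if there is $y\in C$ such that
$$\|x-Tx\|\le\varepsilon R,\qquad\|x-y\|\le\varepsilon R,\qquad\sup_{u\in\operatorname{Fix}(T)}\langle Fy,y-u\rangle\le\varepsilon R^2.\tag{1.5}$$
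The lower bounds use only the first of these conditions.

With $\alpha$ fixed, we consider three classes of problems $(H,T,h,x_0)$ and attach a number $\kappa$ to each.

- $\mathcal P(L)$ contains all problems as above, and $\kappa=1$.
- $\mathcal G(L)$ contains those in which $F$ is the gradient of a convex function, and $\kappa=1/2$.
- $\mathcal S_\theta(L)$, for $0\le\theta\le\pi/2$, contains those in which $Fx=Ax-b$ with $A$ linear and the numerical range of the complexification of $A$ contained in $\Sigma_\theta=\{re^{i\omega}:r\ge0,\ |\omega|\le\theta\}$. Here $\kappa=\pi/(2\pi-2\theta)$.

The class $\mathcal S_0(L)$ describes quadratic minimization over $\operatorname{Fix}(T)$ and is contained in all the others. For fixed $\varepsilon\in(0,1/2]$, we show that the smallest possible value of $\limsup_{L\to\infty}\log(\text{worst-case cost})/\log L$ is as follows.

| Class | Tuned | Untuned | Untuned, $\sup_n m_n<\infty$ |
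|---|---|---|---|
| $\mathcal P$ | $1$ | $4$ | $4$ |
| $\mathcal S_\theta$ | $\pi/(2\pi-2\theta)$ | $2\pi/(\pi-\theta)$ | $4$ |
| $\mathcal G$ | $1/2$ | $2$ | $4$ |

We also find the next term of the untuned exponent. Put
$$\nu(t)=\log_2\log t,\qquad\Gamma_c(t)=t^{\,4-c/\nu(t)^2},\qquad t\ge16.$$
For $c>1$, every untuned method needs more than $\Gamma_c(L^\kappa)$ evaluations for arbitrarily large $L$. For each class there is one untuned method that needs at most $\Gamma_c(L^\kappa)$ evaluations for every $c<1$ and all large $L$. In $\mathcal P$ this method can be taken to be (1.2) itself. Thus inner loops improve neither term of the exponent for general $h$, although they halve the exponent for gradients.

The closest earlier results known to us concern gradient descent with particular step sizes. Moulines and Bach [9] obtained upper bounds for power step sizes which contain a factor exponential in a power of $L$. Yang, Li, Fatkhullin and He [10] showed that such a factor does occur for step sizes proportional to $n^{-1/2}$ on smooth, possibly nonconvex, functions. Lower bounds for arbitrary predetermined step sizes appear in [11, 12], with $L$ known; see [13] for rates of gradient descent when smoothness constants are unknown. We know of no earlier published lower bound that covers all untuned multistage methods.

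Several ingredients are borrowed. The tuned exponents come from classical potential theory [14, 15] and from the methods of Nesterov [16] and Korpelevich [17], and are included for comparison. Lemma 3.1 is a form of the waterbed principle of control theory [18]. The number $4$ is the deterministic competitive ratio of online bidding [19], and Lemma 2.6 refines that bound in the manner of Kneser's oscillation criterion. Inverse-square corrections of a similar kind are known for searching on rays [20].

Section 2 collects the tools. Section 3 proves the lower bounds. The matching algorithms, with one stage and with several stages, are given in Sections 4 and 5.

The following notation is used throughout.

1. $\log$ is the natural logarithm, and $a^{\pm}=\max\{\pm a,0\}$.
2. $t_n=n+16$.
3. $J_\lambda=(I+\lambda F)^{-1}$ for $\lambda>0$, when $C=H$. It is defined on $H$ and is $(1+\eta\lambda)^{-1}$-Lipschitzian.

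## 2 Preliminaries

The first five lemmas are known.

**Lemma 2.1** ([21], Chapter II) *Let $f$ be continuous on $\{\operatorname{Re}w\ge0\}$, holomorphic in its interior, and of at most polynomial growth. Then*
$$\log|f(1)|\le\frac1\pi\int_{-\infty}^\infty\frac{\log|f(is)|}{1+s^2}\,ds .$$

This is usually stated for bounded $f$. The general case follows on dividing by a power of $1+w$, for which equality holds.

**Lemma 2.2** (Bernstein; see [22], Section 5.5) *If $q$ is a complex polynomial of degree at most $m$, then $|q(z)|\le(7|z|)^m\max_{[0,1]}|q|$ for $|z|\ge1$.*

Indeed, Bernstein's factor is $|\zeta+\sqrt{\zeta^2-1}|^m$ with $\zeta=2z-1$, and $|\zeta+\sqrt{\zeta^2-1}|\le2|\zeta|+1\le7|z|$.

**Lemma 2.3** ([23]) *Let $E\subset\mathbb C$ be compact and convex with nonempty interior. Let $\varphi$ map the exterior of $E$ conformally onto the exterior of the unit disc, with $\varphi(\infty)=\infty$ and $\varphi'(\infty)>0$. Then the Faber polynomial $P_m$, the polynomial part of $\varphi^m$ at infinity, satisfies $|P_m|\le2$ on $E$.*

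**Lemma 2.4** ([24]) *If the numerical range of a bounded operator $B$ on a complex Hilbert space lies in $E$, then $\|q(B)\|\le(1+\sqrt2)\sup_E|q|$ for every polynomial $q$.*

**Lemma 2.5** ([16], Section 2.2) *Let $Q:H\to H$ be the gradient of a $1$-strongly convex function, let $Q$ be $\Lambda$-Lipschitzian, and let $Q\bar y=0$. If $u_0=y_0$ and*
$$y_{k+1}=u_k-\Lambda^{-1}Qu_k,\qquad u_{k+1}=y_{k+1}+\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}(y_{k+1}-y_k),$$
*then $\|y_k-\bar y\|^2\le(\Lambda+1)e^{-k/\sqrt\Lambda}\|y_0-\bar y\|^2$.*

The Hilbert space statement follows from the Euclidean one by restriction to the span of $\bar y$ and the finitely many iterates involved.

The next lemma supplies both constants in the exponent.

**Lemma 2.6** *Let $c>1$. There is no sequence of positive numbers $(b_j)$ such that $S_j=b_1+\dots+b_j\to\infty$ and, for all large $j$,*
$$S_{j+1}\le\Bigl(4-\frac{c}{(\log_2S_j)^2}\Bigr)b_j .\tag{2.1}$$

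*Proof* Suppose that there is one. Put $\delta_j=c/(\log_2S_j)^2$ and write $b_j/S_j=(1+r_j)/2$, where $-1<r_j\le1$. Then $S_j/S_{j+1}=(1-r_{j+1})/2$. For large $j$, (2.1) gives $(1+r_j)(1-r_{j+1})\ge(1-\delta_j/4)^{-1}\ge1+\delta_j/4$, and therefore
$$(1+r_j)(r_j-r_{j+1})\ge r_j^2+\delta_j/4.\tag{2.2}$$
So $(r_j)$ is eventually strictly decreasing and converges. By (2.2) its limit is $0$, and hence $r_j>0$ for large $j$. It follows that $S_{j+1}/S_j\to2$, so $\log_2S_j\sim j$ and $\delta_j\sim c/j^2$.

Choose $1<\beta<\sqrt c$. The right side of (2.2) is at least $r_j\sqrt{\delta_j}$ and at least $\delta_j/4$. Thus, for large $j$,
$$r_j-r_{j+1}\ge\frac{\beta r_j}{j}\qquad\text{and}\qquad r_j-r_{j+1}\ge\frac1{8j^2}.$$
The first inequality gives $r_j=O(j^{-\beta})$. Summing the second from $j$ to infinity gives $r_j\ge1/(8j)$, a contradiction. □

**Lemma 2.7** *Let $0<\gamma\le1$ and $\delta\ge0$. If nonnegative numbers $d_k$ satisfy $d_{k+1}\le(1-\gamma)d_k+\delta$ for $\lfloor n/2\rfloor\le k<n$, then $d_n\le e^{-\gamma n/2}d_{\lfloor n/2\rfloor}+\delta/\gamma$.*

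*Proof* Iterate the inequality and sum the geometric series. □

**Lemma 2.8** *If $x_n$ is an $\varepsilon_n$-solution of a fixed problem and $\varepsilon_n\to0$, then $x_n\to x^*$ strongly.*

*Proof* Let $y_n$ correspond to $x_n$ in (1.5). By strong monotonicity,
$$\eta\|y_n-x^*\|^2\le\varepsilon_nR^2-\langle Fx^*,y_n-x^*\rangle ,$$
so $(y_n)$ is bounded. Since $\|y_n-Ty_n\|\le3\varepsilon_nR$, its weak cluster points lie in $\operatorname{Fix}(T)$ by the demiclosedness principle [25]. By (1.1), the right side above has upper limit at most $0$. Hence $y_n\to x^*$, and so $x_n\to x^*$. □

## 3 Lower bounds for all methods

Apply (1.4) to $x=1\in\mathbb C$, with $F$ the multiplication by $1+z$. The result is a real polynomial $p_n(z)$ with
$$\deg p_n\le m_n,\qquad p_n(-1)=1.$$
We first show that if such a polynomial damps the error up to some Lipschitz constant, then it must amplify the error by a comparable amount at larger ones. Two cases are treated together:

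(a) $0\le\theta\le\pi/2$ and $\rho=\pi/(2\pi-2\theta)$;

(b) $\theta=0$, $\rho=1$, and the degrees are bounded by a fixed number $\bar m$.

**Lemma 3.1** *In case* (a) *or* (b), *let $p$ be a real polynomial of degree at most $m$ with $p(-1)=1$, where $m\le\bar m$ in case* (b). *Put*
$$\psi(t)=\log\max\{|p(re^{i\theta})|:0\le r\le t^{1/\rho}\},\qquad t>0.\tag{3.1}$$
*There are constants $a>0$ and $t_*\ge1$ such that, whenever $t\ge t_*$ and $\psi(t)<0$,*
$$\int_t^\infty\frac{\psi^+(s)}{s^2}\,ds\ge a\,\psi^-(t),\tag{3.2}$$
$$\psi^+(s)\le m\log(7s^2/t^2),\qquad s\ge t.\tag{3.3}$$
*In case* (a) *one can take $a=\pi/4$ and $t_*=1$. In case* (b) *the constants depend only on $\bar m$.*

*Proof* Since $1/\rho\le2$, inequality (3.3) follows from Lemma 2.2 applied to $q(z)=p(t^{1/\rho}e^{i\theta}z)$.

In case (a), apply Lemma 2.1 to $f(w)=p(-w^{1/\rho})$, using the principal power. We have $f(1)=1$ and $f(\pm is)=p(s^{1/\rho}e^{\mp i\theta})$ for $s>0$. Since $p$ is real, $\log|f(\pm is)|\le\psi(s)$. As $\psi$ is nondecreasing,
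$$0\le\int_0^\infty\frac{\psi(s)}{1+s^2}\,ds\le-\psi^-(t)\arctan t+\int_t^\infty\frac{\psi^+(s)}{s^2}\,ds,$$
which gives (3.2).

In case (b), write $p(z)=\prod_{i=1}^m(1-\mu_i(z+1))$ with $\mu_i\in\mathbb C$, and let $\mu=\max_i|\mu_i|$. Then $\mu>0$, because $\psi(t)<0$. Suppose that $s\ge2$ and $\psi(s)\le1$. The polynomial $p(su-1)=\prod_i(1-s\mu_iu)$ is then bounded by $e$ for $u\in[1/2,1]$, so its coefficients are bounded in terms of $\bar m$. The numbers $s\mu_i$ are the roots of the reversed polynomial, which is monic. Hence there is $c_0=c_0(\bar m)\ge1$ such that
$$s\ge2,\quad\psi(s)\le1\quad\Longrightarrow\quad s\mu\le c_0.\tag{3.4}$$
Take $t_*=2c_0$. By (3.4), $\mu\le c_0/t\le1/2$, and so $\psi^-(t)\le-\log|p(0)|\le2\bar m\mu$. Again by (3.4), $\psi(s)>1$ for $s>c_0/\mu\ge t$. The integral in (3.2) is therefore at least $\mu/c_0$, and we can take $a=1/(2\bar mc_0)$. □

**Theorem 3.2** *Let a method* (1.3)–(1.4) *be given, and let $0\le\theta\le\pi/2$, $\kappa=\pi/(2\pi-2\theta)$ and $c>1$. For each $L\ge1$ there is a problem in $\mathcal S_\theta(L)$, with $T$ and $h$ linear, such that*
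$$\|x_n-Tx_n\|>R/2\qquad\text{and}\qquad\|x_n-x^*\|>R/3\tag{3.5}$$
*in each of the following situations:*

(i) *for every $L\ge1$, whenever $W_n<L^\kappa/6$;*

(ii) *for arbitrarily large $L$, whenever $W_n\le\Gamma_c(L^\kappa)$;*

(iii) *if $\theta=0$ and $\sup_nm_n<\infty$, for arbitrarily large $L$, whenever $W_n\le\Gamma_c(L)$.*

*Proof* We use case (a) for (i) and (ii), and case (b) for (iii). Let $\psi_k$ be the function (3.1) of $p_k$, and write $t=L^\rho$.

Firstly, we construct the problem. Regard complex $\ell^2$, with basis $(e_k)_{k\ge0}$, as a real Hilbert space. Choose $z_k\in e^{i\theta}[0,L]$ with $\log|p_k(z_k)|=\psi_k(t)$. Let $x_0=e_0$ and define complex linear operators by
$$Te_k=e_{k+1},\qquad h(e_k)=-z_ke_k .$$
Then $T$ is an isometry with $\operatorname{Fix}(T)=\{0\}$, $\|h\|\le L$ and $\langle h(x),x\rangle\le0$. The complexification of $F$ is diagonal in an orthonormal basis, with entries $1+z_k$ and $1+\bar z_k$ in the convex set $\Sigma_\theta$. So the problem belongs to $\mathcal S_\theta(L)$, with $x^*=0$ and $R=1$. By induction, $x_n=\bigl(\prod_{k<n}p_k(z_k)\bigr)e_n$. Hence
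$$\log\|x_n\|=\sum_{k<n}\psi_k(t),\qquad\|x_n-Tx_n\|=\sqrt2\,\|x_n\|.\tag{3.6}$$

Let $\tau(t)$ be the least $n$ with $\sum_{k<n}\psi_k(t)\le-1$, and put $W(t)=W_{\tau(t)}$. Both are taken to be infinite if there is no such $n$. By (3.6), inequalities (3.5) hold whenever $W_n<W(t)$, so it suffices to bound $W(t)$ from below. The function $\tau$ is nondecreasing, because each $\psi_k$ is. When $\tau(t)<\infty$, put $g(t)=\sum_{k<\tau(t)}\psi_k^-(t)$. The definition of $\tau$ gives
$$g(t)\ge1+\sum_{k<\tau(t)}\psi_k^+(t).\tag{3.7}$$
In case (a), (3.2) and (3.3) give $\psi_k^-(t)\le\frac4\pi(2+\log7)m_k/t\le6m_k/t$. Thus $1\le g(t)\le6W(t)/t$, which proves (i).

Secondly, suppose that (ii) or (iii) fails. In the corresponding case we then have
$$W(t)\le\Gamma_c(t)\qquad\text{for all }t\ge s_0,\tag{3.8}$$
for some $s_0$. Put $b(s)=\log s-4\log\log s$. Increase $s_0$ so that $s_0\ge\max\{t_*,16\}$, $\log s_0>1/a$, and $b(s)\ge1$ for $s\ge s_0$. We claim that for every $t\ge s_0$ there is $s>t$ such that
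$$g(s)\ge g(t)e^{b(s)}\qquad\text{and}\qquad W(t)\ge g(t)e^{b(s)}.\tag{3.9}$$

To see this, let $\Psi(s)$ be the sum of $\psi_k^+(s)$ over those $k<\tau(t)$ for which $\psi_k(t)<0$. By (3.2),
$$\int_t^\infty\frac{\Psi(s)}{s^2}\,ds\ge a\,g(t)>\frac{g(t)}{\log t}=\int_t^\infty\frac{g(t)}{s\log^2s}\,ds .$$
Hence $\Psi(s)\ge g(t)s/\log^2s$ for some $s>t$. Since $\tau(t)\le\tau(s)<\infty$, (3.7) gives $g(s)\ge\Psi(s)$. Also, (3.3) gives $\Psi(s)\le2W(t)\log s$. As $\log s\ge2$, both parts of (3.9) follow.

Finally, we iterate the claim. Let $s_{j+1}$ be a number $s$ that corresponds to $t=s_j$, and put $b_j=b(s_j)$ and $S_j=b_1+\dots+b_j$. Since $g(s_0)\ge1$, (3.9) yields $\log g(s_j)\ge S_j$ and $\log W(s_j)\ge S_{j+1}$. By (3.8),
$$S_{j+1}\le\Bigl(4-\frac c{\nu(s_j)^2}\Bigr)\log s_j.\tag{3.10}$$
As $S_j\ge j$, it follows that $s_j\to\infty$. Consequently
$$\log s_j=b_j\bigl(1+o(\nu(s_j)^{-2})\bigr),\qquad\nu(s_j)=\log_2b_j+o(1)\le\log_2S_j+o(1).$$
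For any $c'\in(1,c)$, (3.10) therefore implies (2.1), with $c'$ in place of $c$, for all large $j$. This contradicts Lemma 2.6. □

Since $\mathcal S_{\pi/2}(L)\subset\mathcal P(L)$ and $\mathcal S_0(L)$ lies in every class, Theorem 3.2 gives all the lower bounds in the table.

**Remark 3.3** For algorithm (1.2) and $\theta=\pi/2$, the plane suffices. Here $|p_k(ir)|^2=(1-\lambda_k)^2+\lambda_k^2r^2$, so $z_k=iL$ for all $k$. We may take $H=\mathbb C$, $h(x)=-iLx$, $T=-I$ and $x_0=1$. If instead all nonexpansive mappings are the identity, the averaged algorithms in Theorems 3.2 and 4.1 of [4] produce the same norms $\|x_n\|$. So the bound $\|x_n-x^*\|>R/3$ in (ii), with $\kappa=1$, holds for those algorithms too.

## 4 An optimal algorithm with one stage

In this section $C$ is any nonempty closed convex subset of $H$.

**Theorem 4.1** *Let*
$$\lambda_n=t_n^{-\frac12-\frac1{4\nu(t_n)}},\qquad n\ge0.$$
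*These step sizes satisfy the conditions of Theorem 1.1. Moreover, for all $c<1$, $\alpha\in[0,1)$ and $\varepsilon>0$ there is $L_0$ with the following property. If $L\ge L_0$, $T:C\to C$ is nonexpansive with a fixed point, and $h:C\to C$ is an $L$-Lipschitzian $\alpha$-strong pseudo-contraction, then every iterate $x_n$ of* (1.2) *with $n\ge\Gamma_c(L)$ is an $\varepsilon$-solution.*

*Proof* Write $\lambda_n=1/\sigma(t_n)$, where $\sigma(t)=t^{1/2+1/(4\nu(t))}$. For $t\ge16$ we have $t^{1/2}\le\sigma(t)\le t^{3/4}$ and
$$\frac{d\log\sigma}{d\log t}=\frac12+\frac{1-1/\log\log t}{4\nu(t)}\in\Bigl(\frac12,\frac34\Bigr).$$
So $\sigma(t)$ and $t/\sigma(t)$ are increasing, and the conditions of Theorem 1.1 hold.

Firstly, we bound the growth of the iterates. Put $K=L+1$ and $U_\lambda=I-\lambda F$. Then
$$\|U_\lambda x-U_\lambda y\|^2\le(1-2\eta\lambda+K^2\lambda^2)\|x-y\|^2 .\tag{4.1}$$
In particular, $\|x_{k+1}-x^*\|\le(1+K^2\lambda_k^2)^{1/2}\|x_k-x^*\|+R$, and so
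$$\|x_k-x^*\|\le(k+1)e^DR,\qquad\text{where }D=\frac12\sum_{i=0}^\infty\log(1+K^2\lambda_i^2).\tag{4.2}$$
For large $L$, define $M$ by $\sigma(M)=K$; then $K\le M\le K^2$. The indices with $t_i<M+1$ contribute at most $M\log K$ to $D$. The function $t\log^2t/\sigma(t)^2$ is eventually decreasing, so the other indices contribute at most
$$\frac{K^2}2\int_M^\infty\frac{dt}{\sigma(t)^2}\le\frac{M\log^2M}{2}\int_M^\infty\frac{dt}{t\log^2t}=\frac{M\log M}2.$$
Hence $D\le2M\log K$.

Secondly, we compare the iterates with a regularization path. For $0<\lambda\le\eta/K^2$, (4.1) shows that $U_\lambda:C\to C$ is $(1-\eta\lambda/2)$-Lipschitzian. Let $w_\lambda$ be the fixed point of $TU_\lambda$. From
$$\|w_\lambda-x^*\|\le(1-\eta\lambda/2)\|w_\lambda-x^*\|+\lambda\eta R$$
we get $\|w_\lambda-x^*\|\le2R$, and so $\|Fw_\lambda\|\le3KR$. For $u\in\operatorname{Fix}(T)$ we have $\|w_\lambda-u\|\le\|w_\lambda-u-\lambda Fw_\lambda\|$. Therefore
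$$\|w_\lambda-Tw_\lambda\|\le3K\lambda R,\qquad\langle Fw_\lambda,w_\lambda-u\rangle\le\frac\lambda2\|Fw_\lambda\|^2\le5K^2\lambda R^2.\tag{4.3}$$
If also $0<\mu\le\lambda$, then $\|w_\lambda-w_\mu\|\le(1-\eta\lambda/2)\|w_\lambda-w_\mu\|+3KR(\lambda-\mu)$, which gives
$$\|w_\lambda-w_\mu\|\le\frac{6KR}\eta\Bigl(1-\frac\mu\lambda\Bigr).\tag{4.4}$$

Suppose that $n\ge1$ and $2K^2\lambda_n\le\eta$. For $\lfloor n/2\rfloor\le k\le n$, the monotonicity of $\sigma(t)$ and $t/\sigma(t)$ gives $\lambda_n\le\lambda_k\le2\lambda_n$ and $1-\lambda_{k+1}/\lambda_k\le1/t_{k+1}\le2/n$. By (4.4), the numbers $d_k=\|x_k-w_{\lambda_k}\|$ satisfy
$$d_{k+1}\le\Bigl(1-\frac{\eta\lambda_n}2\Bigr)d_k+\frac{12KR}{\eta n}.$$
Lemma 2.7 and (4.2) now yield
$$\frac{d_n}R\le(n+3)\exp\Bigl(D-\frac{\eta n\lambda_n}4\Bigr)+\frac{24K}{\eta^2n\lambda_n}.\tag{4.5}$$

Finally, let $N=\Gamma_c(L)$, write $\nu=\nu(L)$, and let $L\to\infty$. Since $\log M\sim2\log L$ and $\log N\sim4\log L$, we have $\nu(M)=\nu+1+o(1)$ and $\nu(N)=\nu+2+o(1)$. Hence
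$$\begin{aligned}\frac{\log(N/\sigma(N))}{\log M}&=\Bigl(1+\frac1{2\nu(M)}\Bigr)\Bigl(1-\frac1{2\nu(N)}\Bigr)\frac{\log N}{4\log K}\\&=\Bigl(1+\frac{1+o(1)}{4\nu^2}\Bigr)\Bigl(1-\frac{c+o(1)}{4\nu^2}\Bigr)=1+\frac{1-c+o(1)}{4\nu^2}.\end{aligned}$$
As $c<1$, this gives $N/\sigma(N)\ge M\log^2K$ for large $L$. Moreover, $\log\sigma(N)=\bigl(2+(1+o(1))/\nu\bigr)\log L$, so $K^2/\sigma(N)\to0$. Thus, uniformly for $n\ge N$,
$$K^2\lambda_n\to0,\qquad n\lambda_n\ge\tfrac12\max\{M\log^2K,\ n^{1/4}\}.$$
Since $D\le2M\log K$ and $K\le M$, (4.5) shows that $d_n/R\to0$, uniformly in $n\ge N$ and in the problem. Together with (4.3), this proves (1.5) for $x=x_n$ and $y=w_{\lambda_n}$ when $L$ is large. □

## 5 Optimal algorithms with several stages

We return to $C=H$. Let $\mathcal K$ be one of the classes $\mathcal P$, $\mathcal G$, $\mathcal S_\theta$, and let $\kappa$ be the number attached to it. Each inner procedure will approximate a resolvent, using a guess $\Lambda$ for the Lipschitz constant. We need an estimate both when the guess is large enough and when it is not.

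**Lemma 5.1** *There is $c_1=c_1(\mathcal K)$ such that, for all $\lambda\in(0,1]$ and $\Lambda\ge3$, there is a procedure $\Phi$ of the form* (1.4)*, with $m\le c_1\Lambda^\kappa\log\Lambda$ stages, that has the following property. For every $L\ge1$ and every problem in $\mathcal K(L)$,*
$$\|\Phi(x)-J_\lambda x\|\le\delta\|x-J_\lambda x\|,\qquad\forall x\in H,\tag{5.1}$$
*where $\delta=1/\Lambda$ if $\Lambda\ge L+2$, and $\delta=(14L)^m$ otherwise.*

*Proof* The point $\bar y=J_\lambda x$ is the zero of $Qy=y-x+\lambda Fy$. The mapping $Q$ is $1$-strongly monotone and $(L+2)$-Lipschitzian.

*The class $\mathcal G$, which contains $\mathcal S_0$.* Perform $m=\lceil4\sqrt\Lambda\log\Lambda\rceil$ steps of the iteration in Lemma 2.5 from $y_0=x$, and return $y_m$. This has the form (1.4), and Lemma 2.5 gives (5.1) when $\Lambda\ge L+2$. For any $L$, each step multiplies $\max\{\|y_k-\bar y\|,\|u_k-\bar y\|\}$ by at most $9L$.

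*The class $\mathcal P$.* Starting from $x$, perform $\lceil4\Lambda\log\Lambda\rceil$ extragradient steps $u=y-\gamma Qy$, $y'=y-\gamma Qu$, with $\gamma=1/(2\Lambda)$. If $\Lambda\ge L+2$, then
$$\begin{aligned}\|y'-\bar y\|^2&=\|y-\bar y\|^2-2\gamma\langle Qu,u-\bar y\rangle+\gamma^2\|Qu-Qy\|^2-\|u-y\|^2\\&\le\|y-\bar y\|^2-\frac1\Lambda\|u-\bar y\|^2-\frac34\|u-y\|^2\le\Bigl(1-\frac1{2\Lambda}\Bigr)\|y-\bar y\|^2,\end{aligned}$$
and (5.1) follows. For any $L$ we have $\gamma(L+2)\le L/2$, so $\|y'-\bar y\|\le2L^2\|y-\bar y\|$. Each step uses two stages.

*The class $\mathcal S_\theta$ with $\theta>0$.* Apply Lemma 2.3 to $E=\{z\in\Sigma_\theta:|z|\le1\}$. The polynomials $P_m$ are real by symmetry, and $|P_m-\varphi^m|\le3$ outside $E$ by the maximum principle. The function $w\mapsto\log|\varphi(-w^{1/\kappa})|$ is positive and harmonic in the right half-plane. Harnack's inequality at the points $1$ and $\Lambda^{-\kappa}$ gives
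$$\log|\varphi(-1/\Lambda)|\ge a_\theta\Lambda^{-\kappa},\qquad\text{where }a_\theta=\log|\varphi(-1)|>0 .$$
Take $m=\lceil a_\theta^{-1}\Lambda^\kappa\log(6\Lambda)\rceil$. Then $|P_m(-1/\Lambda)|\ge6\Lambda-3\ge5\Lambda$, so $q=P_m/P_m(-1/\Lambda)$ satisfies $|q|\le2/(5\Lambda)$ on $E$. Write $q(z)=1-(1+\Lambda z)\tilde q(z)$, put $B=\lambda A/\Lambda$, and define
$$\Phi(x)=x-\lambda\tilde q(B)Fx .$$
Since $\deg\tilde q\le m-1$ and $Av=F(x+v)-Fx$, this can be computed in the form (1.4) with $m$ stages. From $\lambda Fx=(I+\lambda A)(x-\bar y)$ we get $\Phi(x)-\bar y=q(B)(x-\bar y)$.

If $\Lambda\ge L+2$, the numerical range of $B$ lies in $E$, and Lemma 2.4 gives $\|q(B)\|\le1/\Lambda$. For any $L$ we have $\|B\|\le L$. The coefficients of $q$ have modulus at most $7^m$, by Lemma 2.2 and Cauchy's estimate. Hence $\|q(B)\|\le(m+1)(7L)^m\le(14L)^m$. □

**Lemma 5.2** *Let $(x_k)$ be generated by* (1.3)*, where $\Phi_k$ satisfies* (5.1) *with parameters $\lambda_k\in(0,1]$ and $\delta_k\ge0$. Then there are numbers $d_k\ge0$ with $d_0\le2R$ and*
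$$d_{k+1}\le\Bigl(1-\frac{\eta\lambda_k}2\Bigr)d_k+\delta_k(2d_k+R)+\frac R\eta\Bigl|\frac1{\lambda_{k+1}}-\frac1{\lambda_k}\Bigr|,\tag{5.2}$$
*such that $x_k$ is an $\varepsilon$-solution whenever $2d_k/R+\sqrt{\lambda_k}\le\varepsilon$.*

*Proof* For $\lambda\in(0,1]$, let $v_\lambda$ be the fixed point of the contraction $TJ_\lambda$, and put $y_\lambda=J_\lambda v_\lambda$. Then $v_\lambda=Ty_\lambda=y_\lambda+\lambda Fy_\lambda$. For $u\in\operatorname{Fix}(T)$, squaring $\|v_\lambda-u\|\le\|y_\lambda-u\|$ gives
$$\langle Fy_\lambda,y_\lambda-u\rangle\le-\frac\lambda2\|Fy_\lambda\|^2\le0.\tag{5.3}$$
For $u=x^*$, the left side is at least $\eta r^2-\eta Rr$, where $r=\|y_\lambda-x^*\|$. Hence $r\le R$ and $\lambda\|Fy_\lambda\|^2\le R^2$. Consequently
$$\|v_\lambda-x^*\|\le R,\qquad\|v_\lambda-Tv_\lambda\|\le\|v_\lambda-y_\lambda\|\le\sqrt\lambda\,R.\tag{5.4}$$

For $\mu\in(0,1]$ we have $y_\mu=J_\lambda(v_\mu+(\lambda-\mu)Fy_\mu)$, and so
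$$(1+\eta\lambda)\|v_\lambda-v_\mu\|\le\|v_\lambda-v_\mu\|+|\lambda-\mu|\,\|Fy_\mu\| .$$
Since $\|Fy_\mu\|\le R/\mu$, this gives $\|v_\lambda-v_\mu\|\le(R/\eta)|1/\lambda-1/\mu|$.

Put $d_k=\|x_k-v_{\lambda_k}\|$. By (5.4), $d_0\le2R$ and $\|x_k-J_{\lambda_k}x_k\|\le2d_k+R$. Now (5.2) follows from
$$d_{k+1}\le\|J_{\lambda_k}x_k-J_{\lambda_k}v_{\lambda_k}\|+\|\Phi_k(x_k)-J_{\lambda_k}x_k\|+\|v_{\lambda_k}-v_{\lambda_{k+1}}\|$$
and $(1+\eta\lambda_k)^{-1}\le1-\eta\lambda_k/2$. The last assertion follows from (5.3) and (5.4), with $y=y_{\lambda_k}$ in (1.5). □

We first record the tuned bound, which complements Theorem 3.2(i).

**Theorem 5.3** *Fix $\alpha\in[0,1)$ and $\varepsilon\in(0,1]$. For each large $L$ there is a method that finds an $\varepsilon$-solution of every problem in $\mathcal K(L)$ at cost $O(L^\kappa\log L)$. The implied constant depends only on $\mathcal K$, $\alpha$ and $\varepsilon$.*

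*Proof* At every step, use Lemma 5.1 with $\lambda=\varepsilon^2/4$ and $\Lambda=L+2$. For large $L$, (5.2) gives $d_{k+1}\le(1-\eta\lambda/4)d_k+R/\Lambda$. Hence $d_n/R\le2e^{-\eta\lambda n/4}+4/(\eta\lambda\Lambda)$. For large $L$, this is at most $\varepsilon/4$ after a number of steps independent of $L$. □

**Theorem 5.4** *Let $\Phi_n$ be the procedure of Lemma 5.1 for the class $\mathcal K$ and the parameters*
$$\lambda_n=\frac1{\log t_n},\qquad\Lambda_n=t_n^{(1+1/\nu(t_n))/\kappa}.$$
*The resulting method* (1.3) *does not depend on $L$, $\alpha$ or $\varepsilon$, and has the following properties.*

(i) *For every $L\ge1$ and every problem in $\mathcal K(L)$, $x_n\to x^*$ strongly.*

(ii) *For all $c<1$, $\alpha\in[0,1)$ and $\varepsilon>0$ there is $L_0$ such that, for every $L\ge L_0$ and every problem in $\mathcal K(L)$, each $x_n$ with $W_n\ge\Gamma_c(L^\kappa)$ is an $\varepsilon$-solution, and so is some $x_n$ with $W_n\le\Gamma_c(L^\kappa)$.*

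*Proof* The function $\chi(t)=t^{1+1/\nu(t)}$ is increasing on $[16,\infty)$, and $t\le\chi(t)\le t^2$. We have $\Lambda_k^\kappa=\chi(t_k)$, so $\Lambda_k\ge t_k$ and $m_k\le4c_1\chi(t_k)\log t_k$. Call $k$ *early* if $\Lambda_k<L+2$, and put
$$D=\log(56L)\sum_{k\text{ early}}m_k .$$

Firstly, we estimate the numbers $d_k$ of Lemma 5.2. By (5.2), $f_k=d_k+R/\eta$ satisfies $f_{k+1}\le(1+2\delta_k+1/t_k)f_k$. The factor on the right is at most $(56L)^{m_k}$ if $k$ is early, and at most $1+3/t_k\le(t_{k+1}/t_k)^3$ otherwise. Since $f_0\le3R/\eta$, we obtain
$$d_k\le t_k^3e^DR/\eta,\qquad k\ge0.$$
Let $n$ be so large that every $k\ge\lfloor n/2\rfloor$ is not early and satisfies $2/t_k\le\eta\lambda_k/4$. For $\lfloor n/2\rfloor\le k<n$, (5.2) gives
$$d_{k+1}\le\Bigl(1-\frac{\eta\lambda_n}4\Bigr)d_k+\frac{4R}{\eta n}.$$
By Lemma 2.7,
$$\frac{d_n}R\le\frac{t_n^3}\eta\exp\Bigl(D-\frac{\eta n\lambda_n}8\Bigr)+\frac{16}{\eta^2n\lambda_n}.\tag{5.5}$$
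For fixed $L$, the right side tends to $0$ as $n\to\infty$. Lemmas 5.2 and 2.8 now give (i).

Secondly, let $L\to\infty$. Put $X=(L+2)^\kappa$, define $M$ by $\chi(M)=X$, and let $N=\lceil MX\log^4X\rceil$. Every early index has $t_k<M\le X$, so
$$D=O(MX\log^2X).$$
For large $L$, (5.5) applies to all $n\ge N$. For these $n$, the quantity $n\lambda_n=n/\log t_n$ is at least a constant multiple of $MX\log^3X$. Thus $D+\log t_n=o(n\lambda_n)$ uniformly for $n\ge N$. By (5.5), $2d_n/R+\sqrt{\lambda_n}\to0$ uniformly in $n\ge N$ and in the problem. So, for large $L$, every $x_n$ with $n\ge N$ is an $\varepsilon$-solution.

Finally, we estimate $W_N\le4c_1t_N\chi(t_N)\log t_N$. Put $a=1/\nu(M)$. Then
$$\log X=(1+a)\log M,\qquad\log t_N=(2+a)\log M+O(\log\log M).$$
Hence $\nu(t_N)=\nu(M)+1+o(1)$, that is, $1/\nu(t_N)=a-(1+o(1))a^2$. It follows that
$$\begin{aligned}\log W_N&\le\bigl(2+a-(1+o(1))a^2\bigr)(2+a)\log M+O(\log\log M)\\&=\bigl(4+4a-(1+o(1))a^2\bigr)\log M=\bigl(4-(1+o(1))a^2\bigr)\log X .\end{aligned}$$
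Since $a\sim1/\nu(L^\kappa)$, $\log X=\log L^\kappa+o(1)$ and $c<1$, we have $W_N\le\Gamma_c(L^\kappa)$ for large $L$. As $(W_n)$ is strictly increasing, (ii) follows. □

**Remark 5.5** In Theorem 3.2(ii), "arbitrarily large $L$" cannot be replaced by "all large $L$". After any fixed number of steps, $\|x_n-x^*\|/R$ is bounded by a polynomial in $L$. Appending $O(\log L)$ steps of the method in Theorem 5.3, for one very large $L$, then gives an $\varepsilon$-solution at total cost $L^{\kappa+o(1)}$. This can be repeated along a sparse sequence of values of $L$.

**Remark 5.6** The lower bound depends on two features that (1.3) shares with (1.2): the coefficients do not react to the computed values, and only $x_n$ is passed to the next step. An algorithm that stores $x_0$ and restarts the method of Theorem 5.3 with successively doubled guesses for $L$ produces an $\varepsilon$-solution at cost $O(L^\kappa\log L)$. Theorem 3.2 therefore separates such restarted algorithms from all untuned methods (1.3). We have kept $\varepsilon$ and $\alpha$ fixed throughout, and claim no optimality in these two parameters.
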